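# The Minimum Consistent DFA Problem Cannot Be Approximated by Grammars within $N^{4/5-\epsilon}$, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sample of labeled binary words has total length $N$, and that the smallest DFA consistent with it has $opt$ states. It is shown that, unless NP = RP, no polynomial-time algorithm always finds a consistent context-free grammar of size $O(opt^{\alpha}N^{\beta})$, for any constants $\alpha$ and $\beta<4/5$. The same holds for NFAs when size includes the number of transitions. The best previous exponent for NFAs under a worst-case assumption was $1/2$. For unambiguous NFAs and grammars, the result extends to every $\beta<1$ under the same assumption. For regular expressions it extends to every $\beta<1$ with no assumption, because expressions that small need not exist. The main tool is a bound on how well a union of combinatorial rectangles can separate two strongly expanding graphs. The range $4/5\le\beta<1$ remains open for general NFAs and grammars.

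Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; F.1.3 [**Computation by Abstract Devices**]: Complexity Classes; F.4.2 [**Mathematical Logic and Formal Languages**]: Grammars and Other Rewriting Systems

General Terms: Languages, Theory

Additional Key Words and Phrases: Communication complexity, nonapproximability, Occam algorithms

## 1. Introduction

Let $I$ be a sample of positive and negative words of total length $|I|$, and let $opt(I)$ be the number of states of the smallest DFA consistent with it. Listing the positive words gives a consistent hypothesis of size $O(|I|)$. How much of this can an efficient algorithm save when $opt(I)$ is very small? Specifically, for which constants $\alpha\ge0$ and $0\le\beta<1$ can it guarantee a consistent hypothesis of size
$$O\big(opt(I)^{\alpha}\,|I|^{\beta}\big)\,? \tag{1}$$

Under cryptographic assumptions there are no such constants, by the work of Kearns and Valiant [17]. Pitt and Warmuth [20] studied (1) under the assumption P ≠ NP, for hypotheses that are NFAs measured by encoding length. They excluded $\beta=0$ for every $\alpha$, and $\beta<1/14$ for $\alpha=1$, and asked whether the whole range could be excluded. Chalermsook, Laekhanukit, and Nanongkai [6] excluded the whole range for DFA hypotheses. For NFA hypotheses they reached $\beta<1/2$.

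We move this boundary for every other representation considered in [20], and for context-free grammars. In the table, $\alpha$ is arbitrary and the alphabet is $\{0,1\}$.

| Hypotheses | (1) is impossible for | Assumption | Theorem |
|---|---|---|---|
| NFAs (transitions counted); regular, linear, and context-free grammars | $\beta<4/5$ | NP ≠ RP | 4.1(a) |
| Unambiguous NFAs (transitions counted) and unambiguous grammars | $\beta<1$ | NP ≠ RP | 4.1(b) |
| Regular expressions | $\beta<1$ | none | 5.1 |

The last two exponents are optimal. The first row is the main result. It falls short of the question in [20] in two ways: it stops at $4/5$, and its reduction is randomized.

### 1.1. Earlier Nonapproximability Results

Exact minimization was proved NP-hard by Gold [13] and Angluin [1]. The bounds of [20] and [6] are described above. Dumitru, Yoshinaka, and Shinohara [12] have recently studied prefix-closed samples with deterministic hypotheses. Results in the style of [17] are now known under other average-case assumptions; see [10].

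For regular expressions, a footnote in [20] asks whether their separation from DFAs persists on finite samples. With unrestricted sample size it does, since one can include a counterexample to each small expression. What matters for (1) is how few examples suffice. Known lower bounds for finite languages [9, 15] concern exact representation. We show that a sample only slightly longer than the lower bound is enough.

### 1.2. Why the Square Root Is an Obstacle

The usual way to force $s$ states in an NFA is to take $s$ positive words and forbid splicing the beginning of one to the end of another. This takes about $s^2$ negative examples. Even a complete truth table on words of length $\ell$ forces only $O(2^{\ell/2})$ states.

We use random examples instead. Suppose that every hypothesis of size $s$ that accepts half of a positive distribution also accepts an $s^{-\theta}$ fraction of a negative distribution. By the counting argument of Blumer et al. [3], about $s^{1+\theta}$ examples eliminate all such hypotheses. This gives the exponent $1/(1+\theta)$.

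The words that pass through a given state at a given position form a combinatorial rectangle. Our reduction makes every rectangle about equally likely under the two distributions. The heaviest rectangle alone then gives $\theta=1$, which is the square root again. The errors of different rectangles cannot simply be added, because a nondeterministic hypothesis may make them all on the same words. Section 3 limits this overlap and obtains $\theta=1/4$.

Several ingredients come from earlier work. The source problem is the minimum distance of a code [2, 7, 11]. From a code we make a distribution of small bias [19], using a Fourier estimate familiar from code smoothing [5]. Splitting a query into random additive shares and analyzing the result spectrally follows Cleve, Gavinsky, and Jain [8]. Covering a grammar by balanced rectangles is standard; compare [4]. Section 5 adapts the decomposition of formulas into products of many factors, due to Hrubeš and Yehudayoff [16] and applied to regular expressions in [9].

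### 1.3. Implications for Learning

Unless NP = RP, an efficient learner of DFAs that reaches error $\epsilon$ with NFA hypotheses cannot keep the number of states within $\epsilon^{-c}$, for $c<4$, times a polynomial in the other parameters. Under the same assumption, no efficient learner can use unambiguous grammars. Regular expressions of polynomial size fail whatever the running time.

Section 2 gives definitions. Section 3 proves the rectangle theorem, and Section 4 applies it to grammars and NFAs. Section 5 treats regular expressions and is independent of Sections 3 and 4. Section 6 derives the consequences for learning, and Section 7 lists open problems.

## 2. Definitions

### 2.1. Representations

The terminal alphabet is $\{0,1\}$, the empty word is $\lambda$, and logarithms have base 2. "Grammar" means context-free grammar. As in [20], the *size* of a grammar is the total number of symbols on both sides of its productions, and the size of a regular expression is the number of nodes in its syntax tree.

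The size of an NFA is its number of states plus its number of transitions. Up to a logarithmic factor, this is the length of an encoding that lists the transitions. An NFA of size $s$ has an equivalent right linear grammar of size at most $3s$, which is unambiguous if the NFA is. It therefore suffices to prove lower bounds for grammars.

We use the usual conversion to Chomsky normal form, in which long productions are split before empty and unit productions are removed. It turns a grammar of size $s$ into one with at most $s+2$ nonterminals that generates the same nonempty words, and it preserves unambiguity. An NFA with $s$ states likewise gives a normal form grammar with at most $s+2$ nonterminals.

### 2.2. The Consistency Problem

A *sample* $I$ consists of disjoint finite sets of words POS and NEG. A hypothesis is *consistent* with $I$ if its language contains POS and is disjoint from NEG.

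*Definition 2.1.* An *$(\alpha,\beta)$-approximation* by a class of hypotheses is a randomized polynomial-time algorithm that, for every sample $I$, outputs with probability at least $2/3$ a consistent member of the class whose size satisfies (1).

The definition in [20] exempts samples with $opt(I)$ below a constant. This makes no difference, since those samples can be handled by trying a constant number of DFAs.

### 2.3. Minimum Distance

An instance of $\mathrm{GAPDIST}_\Gamma$ consists of a basis of a linear code $C\subseteq\mathbb F_2^n$ and an integer $1\le d\le n$. It is a *yes* instance if $C$ has a nonzero word of Hamming weight at most $d$. It is a *no* instance if every nonzero word of $C$ has weight greater than $\Gamma d$.

**THEOREM 2.2** (Cheng and Wan [7]; see also [2, 11]). *For every constant $\Gamma\ge1$, $\mathrm{GAPDIST}_\Gamma$ is NP-hard.*

A randomized polynomial-time algorithm with bounded error for one of these problems gives NP ⊆ BPP, and hence NP = RP [18].

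### 2.4. Rectangles and Mixing

Let $U$ and $V$ be finite sets of *rows* and *columns*. A *rectangle* is a set $A\times B$ with $A\subseteq U$ and $B\subseteq V$. We write $\pi$ for the uniform measure on either set.

*Definition 2.3.* A distribution $\mu$ on $U\times V$ is *$\delta$-mixing* if both its marginals are uniform and, for all $f:U\to[0,1]$ and $f':V\to[0,1]$,
$$\big|\,\mathbb E_{(a,b)\sim\mu}[f(a)f'(b)]-\mathbb E_\pi[f]\,\mathbb E_\pi[f']\,\big|\le\delta .$$

Write $\mu(A\mid b)$ for the probability that the row lies in $A$, given that the column is $b$. If $\mu$ is $\delta$-mixing, then
$$\mathbb E_{b\sim\pi}\,\big|\mu(A\mid b)-\pi(A)\big|\le2\delta . \tag{2}$$
To see this, apply the definition to the set of columns where the difference is positive, and then to the set where it is negative.

## 3. Forcing Errors in a Union of Rectangles

Two mixing distributions may have disjoint supports. Nevertheless, a small union of rectangles cannot contain much of one while nearly missing the other.

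**THEOREM 3.1.** *Let $\mu_+$ and $\mu_-$ be $\delta$-mixing distributions on $U\times V$. Let $H$ be a union of at most $s$ rectangles with $\mu_+(H)\ge\gamma>0$, and put $D=\lceil\log(8s/\gamma)\rceil$. Then*
$$\mu_-(H)\ \ge\ \frac{\gamma^2}{48\,D^4\,s^{1/4}}-14s^3\delta .$$

The proof weighs two possibilities against each other. If the rectangles overlap little, their errors add up. If they overlap heavily, then either their row sets or their column sets overlap heavily. Heavy overlap of row sets lets us replace the row of a positive pair by that of a negative pair, with a good chance of staying in the same rectangle. This also produces errors.

Section 3.1 makes the rectangles nearly uniform. Section 3.2 carries out the replacement of rows, and Section 3.3 completes the proof. Throughout, $\mathbb E_\pm$ denotes expectation under $\mu_\pm$, and
$$\eta=\mu_-(H),\qquad g=\frac{\gamma}{2D^2}.$$
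We may assume that $2s\delta\le g/4$, since otherwise the asserted bound is negative.

### 3.1. Trimming the Rectangles

Assign each point of $H$ to the first rectangle that contains it. If a rectangle receives $\mu_+$-mass $m$, replace it by $\max(1,\lceil sm\rceil)$ copies that share its assigned points equally.

This gives at most $2s$ rectangles $R_q$ and functions $\varphi_q:U\times V\to[0,1]$, with $\varphi_q$ vanishing outside $R_q$, such that
$$\sum_q\varphi_q=1_H,\qquad \mathbb E_+[\varphi_q]\le 1/s .$$
Define $p_q(a)=\mathbb E_+[\varphi_q\mid a]$ and $p'_q(b)=\mathbb E_+[\varphi_q\mid b]$.

Give the triple $(a,b,q)$ the weight $\mu_+(a,b)\varphi_q(a,b)$. The total weight is at least $\gamma$. The triples with $p_q(a)\le\gamma/(8s)$ have total weight at most $2s\cdot\gamma/(8s)=\gamma/4$, and so do those with $p'_q(b)\le\gamma/(8s)$. The remaining triples fall into $D^2$ classes, according to the dyadic intervals that contain $p_q(a)$ and $p'_q(b)$. Hence there are $u,v\in\{2^{-1},\dots,2^{-D}\}$ for which the sets
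$$A_q=\{a: u<p_q(a)\le2u\},\qquad B_q=\{b: v<p'_q(b)\le2v\}$$
and the numbers $m_q=\mathbb E_+[\varphi_q\,1_{A_q\times B_q}]$ satisfy $\sum_q m_q\ge g$.

Every element of $A_q$ is a row of $R_q$, and every element of $B_q$ is a column of $R_q$. Put $\Lambda=\sum_q\pi(A_q)\pi(B_q)$.

**PROPOSITION 3.2.**

(i) *Each row belongs to at most $1/u$ of the sets $A_q$, and $\pi(A_q)\le1/(su)$. The same holds for columns, with $v$ in place of $u$.*

(ii) *$\Lambda\ge g/2$ and $\Lambda\ge g^2/(8suv)$.*

PROOF. Part (i) follows from $\sum_qp_q(a)\le1$ and $\mathbb E_\pi[p_q]\le1/s$.

By mixing, $m_q\le\pi(A_q)\pi(B_q)+\delta$. Summing over $q$ gives $\Lambda\ge g-2s\delta\ge g/2$. We also have $m_q\le2u\,\pi(A_q)$ and $m_q\le2v\,\pi(B_q)$. Thus $\Lambda\ge\sum_qm_q^2/(4uv)$, and $\sum_qm_q^2\ge g^2/(2s)$ by the Cauchy–Schwarz inequality. □

### 3.2. Overlap on One Side Causes Errors

**LEMMA 3.3.**
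$$\sum_{q,q'}\pi(A_q\cap A_{q'})^2\le\frac{\eta+10s^3\delta}{s\,u^3},\qquad
\sum_{q,q'}\pi(B_q\cap B_{q'})^2\le\frac{\eta+10s^3\delta}{s\,v^3}.$$

PROOF. By symmetry it suffices to prove the first inequality. For a column $b$, let $H_b=\{a:(a,b)\in H\}$. Fix $q'$, and define
$$F(b)=\mu_-(H_b\cap A_{q'}\mid b),\qquad \eta_{q'}=\mathbb E_\pi[F]=\mu_-\big(H\cap(A_{q'}\times V)\big).$$
The function $F$ is defined from $\mu_-$, but we estimate its correlation with $A_{q'}$ under $\mu_+$. Mixing of $\mu_+$ and Proposition 3.2(i) give
$$\mathbb E_+\big[1_{A_{q'}}(a)F(b)\big]\le\frac{\eta_{q'}}{su}+\delta . \tag{3}$$

If $\varphi_q(a,b)>0$, then $b$ is a column of $R_q$, and so $A_q\subseteq H_b$. Since $\sum_q\varphi_q\le1$, every pair $(a,b)$ satisfies
$$F(b)\ \ge\ \sum_q\varphi_q(a,b)\,\mu_-(A_q\cap A_{q'}\mid b).$$
Multiply by $1_{A_{q'}}(a)$ and take expectations under $\mu_+$. The column $b$ is uniform. By (2) for $\mu_-$, replacing $\mu_-(A_q\cap A_{q'}\mid b)$ with $\pi(A_q\cap A_{q'})$ therefore changes each term by at most $2\delta$. Moreover,
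$$\mathbb E_+[1_{A_{q'}}\varphi_q]=\mathbb E_\pi[1_{A_{q'}}\,p_q]\ge u\,\pi(A_q\cap A_{q'}).$$
It follows that
$$\mathbb E_+\big[1_{A_{q'}}(a)F(b)\big]\ \ge\ u\sum_q\pi(A_q\cap A_{q'})^2-4s\delta . \tag{4}$$

Combine (3) and (4) and sum over $q'$. Proposition 3.2(i) gives $\sum_{q'}\eta_{q'}\le\eta/u$, so
$$u\sum_{q,q'}\pi(A_q\cap A_{q'})^2\le\frac{\eta}{su^2}+10s^2\delta .$$
Dividing by $u$ and using $u\le1$ proves the lemma. □

### 3.3. Adding Up the Errors

PROOF OF THEOREM 3.1. Let $X(a,b)$ be the number of indices $q$ with $(a,b)\in A_q\times B_q$, and put $\zeta=\eta+14s^3\delta$. By mixing of $\mu_-$ and Proposition 3.2(ii),
$$\mathbb E_-[X]\ge\Lambda-2s\delta\ge\Lambda/2 .$$
By mixing, the Cauchy–Schwarz inequality, and Lemma 3.3,
$$\mathbb E_-[X^2]\le\sum_{q,q'}\pi(A_q\cap A_{q'})\,\pi(B_q\cap B_{q'})+4s^2\delta\le\frac{\zeta}{s\,(uv)^{3/2}} .$$
The function $X$ vanishes outside $H$, so $\mathbb E_-[X]^2\le\eta\,\mathbb E_-[X^2]$. Hence
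$$\zeta^2\ge\eta\zeta\ge\tfrac14\Lambda^2s\,(uv)^{3/2}.$$
Write $\Lambda^2=\Lambda^{1/2}\Lambda^{3/2}$, and apply one bound of Proposition 3.2(ii) to each factor. The powers of $uv$ cancel, leaving
$$\zeta^2\ \ge\ \frac s4\Big(\frac g2\Big)^{1/2}\Big(\frac{g^2}{8s}\Big)^{3/2}=\frac{g^{7/2}}{128\sqrt s}.$$
Since $g\le1$, we obtain $\zeta\ge g^2/(12s^{1/4})=\gamma^2/(48D^4s^{1/4})$. □

## 4. Forcing Large Grammars and NFAs

**THEOREM 4.1.** *Assume NP ≠ RP, and let $\alpha\ge0$.*

(a) *For $0\le\beta<4/5$, there is no $(\alpha,\beta)$-approximation by context-free grammars.*

(b) *For $0\le\beta<1$, there is no $(\alpha,\beta)$-approximation by unambiguous context-free grammars.*

*The same statements hold for NFAs and unambiguous NFAs, respectively, with transitions included in the size.*

For each positive integer $k$, Section 4.1 specifies a constant $\Gamma$ and a randomized polynomial-time transformation. Its input is an instance of $\mathrm{GAPDIST}_\Gamma$ of code length $n$. Its output is a pair of sets POS and NEG of total length at most $n^{k+8}$. Asymptotic statements refer to $n\to\infty$ with the constants fixed. Instances with small $n$ can be decided directly.

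The transformation has two properties.

**LEMMA 4.2.** *For a yes instance, with probability $1-o(1)$ some DFA with at most $n^3$ states is consistent with POS and NEG.*

**LEMMA 4.3.** *For a no instance, with probability $1-o(1)$ every consistent grammar has size greater than $n^{4k/5}$, and every consistent unambiguous grammar has size greater than $n^k$.*

PROOF OF THEOREM 4.1. Suppose that an approximation as in (a) exists. Choose $k$ so large that $3\alpha+\beta(k+8)<4k/5$. Given an instance of $\mathrm{GAPDIST}_\Gamma$, apply the transformation, and reject if POS and NEG intersect. Otherwise run the approximation. Accept exactly when it returns a consistent grammar of size at most $n^{4k/5}$, which can be checked in polynomial time.

By Lemma 4.2, a yes instance is accepted with probability at least $2/3-o(1)$. By Lemma 4.3, a no instance is accepted with probability $o(1)$. Thus NP = RP.

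For (b), choose $k$ with $3\alpha+\beta(k+8)<k$, and use the threshold $n^k$. Yes instances are accepted as before. On every sample, the output is unambiguous with probability at least $2/3$, so a no instance is accepted with probability at most $1/3+o(1)$. Again NP = RP. The statements about NFAs follow from Section 2.1. □

### 4.1. The Reduction and Examples

Fix any integer $K\ge4k+6$, and set
$$\kappa=2^{-40(K+16)},\qquad \Gamma=K/\kappa .$$
Given an instance $(C,d)$, put $r=\lceil\log n\rceil$. Let $\rho$ be the power of $1/2$ with $\kappa/(2d)<\rho\le\kappa/d$. Vectors are columns, and matrix arithmetic is over $\mathbb F_2$.

*Setup.* Choose $y_1,\dots,y_{16r}\in\mathbb F_2^r$ and $E\in\mathbb F_2^{n\times r}$ uniformly and independently. They remain fixed for all examples.

*A random matrix.* Let
$$Z=Z_0+\sum_{i=1}^{16r}\xi_i\,y_i^{T}.$$
Here the $r$ columns of $Z_0$ are uniform in the dual code $C^\perp$, and each entry of each $\xi_i\in\mathbb F_2^n$ equals 1 with probability $\rho$. All these choices are independent.

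*A random word.* A word consists of six *blocks* $x_1,\dots,x_6$, each an $n\times r$ matrix written row by row. Its length is $\ell=6nr$. Draw a fresh $Z$, and choose $x_1,\dots,x_5$ uniformly and independently. Determine $x_6$ by
$$x_1+\dots+x_6=\begin{cases}Z&\text{for the distribution }\mu_+,\\ Z+E&\text{for the distribution }\mu_-.\end{cases}$$

*The sample.* POS consists of $M=n^{k+6}$ independent draws from $\mu_+$, and NEG of $M$ independent draws from $\mu_-$. The total length is at most $2M\ell\le n^{k+8}$.

The idea is that a light codeword cancels $Z_0$ and rarely meets the noise $\xi_i$, so it can detect the shift $E$ using $r$ bits of memory. When all nonzero codewords are heavy, the noise hides $E$ from every rectangle.

### 4.2. A Small Consistent Counter Machine

**PROPOSITION 4.4.** *For a yes instance, with probability $1-o(1)$ over the setup, some DFA with at most $n^3$ states accepts a word from $\mu_+$, and rejects a word from $\mu_-$, each with probability at least $1-n^{-K}$.*

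PROOF. Fix a nonzero $\tau\in C$ of weight at most $d$. Let $Y\subseteq\mathbb F_2^r$ be the set of sums of at most $r/40$ of the vectors $y_i$. Then
$$|Y+Y|\le\sum_{i\le r/20}\binom{16r}{i}\le(320e)^{r/20}\le2^{r/2}.$$
The vector $E^T\tau$ is uniform in $\mathbb F_2^r$ and independent of $Y$. With probability at least $1-2^{-r/2}$ it lies outside $Y+Y$. In that case $Y$ and $Y+E^T\tau$ are disjoint.

Since $Z_0^T\tau=0$, we have $Z^T\tau=\sum_i(\xi_i\cdot\tau)\,y_i$. The coefficients $\xi_i\cdot\tau$ are independent, and each equals 1 with probability at most $\rho d\le\kappa$. Therefore
$$\Pr[Z^T\tau\notin Y]\le2^{16r}\kappa^{r/40}=2^{-Kr}\le n^{-K}.$$

The DFA keeps track of its position and computes $(x_1+\dots+x_6)^T\tau$ in $r$ counters modulo 2. It accepts if the result lies in $Y$. This takes at most $(\ell+1)2^r+1\le n^3$ states. Under either distribution it errs only when $Z^T\tau\notin Y$. □

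PROOF OF LEMMA 4.2. The DFA of Proposition 4.4 errs on some example with probability at most $2Mn^{-K}=o(1)$. □

### 4.3. Both Distributions Are Mixing

For $\chi\in\mathbb F_2^{n\times r}$, let $\langle\chi,Z\rangle$ be the entrywise inner product, and put $\mathrm{bias}(\chi)=\mathbb E[(-1)^{\langle\chi,Z\rangle}]$.

**PROPOSITION 4.5.** *For a no instance, with probability $1-o(1)$ over the setup, $|\mathrm{bias}(\chi)|\le n^{-K}$ for every $\chi\ne0$.*

PROOF. Fix a nonzero $c\in\mathbb F_2^r$. By Hoeffding's inequality, the probability that fewer than $4r$ indices $i$ satisfy $c\cdot y_i=1$ is at most $e^{-2r}$. With probability at least $1-2^re^{-2r}$, no nonzero $c$ fails in this way. Assume that none does.

If some column of $\chi$ lies outside $C$, then $\langle\chi,Z_0\rangle$ is a uniform bit, and the bias is zero. Otherwise every vector $\chi y_i$ belongs to $C$. Taking $c$ to be a nonzero row of $\chi$ shows that at least $4r$ of these vectors are nonzero. Each nonzero one has weight greater than $\Gamma d$. Since $\langle\chi,\xi_iy_i^T\rangle=\xi_i\cdot\chi y_i$,
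$$0\le\mathrm{bias}(\chi)=\prod_i(1-2\rho)^{\mathrm{wt}(\chi y_i)}\le e^{-2\rho\Gamma d\cdot4r}\le e^{-4Kr}\le n^{-K}.\qquad\square$$

Call the setup *good* if it satisfies the conclusion of Proposition 4.5. Call an interval $J$ of positions *balanced* if $\ell/3<|J|\le2\ell/3$. Such an interval splits a word into a row (the letters in $J$) and a column (the other letters).

**PROPOSITION 4.6.** *For a good setup and any balanced interval $J$, both $\mu_+$ and $\mu_-$ are $n^{-K}$-mixing.*

PROOF. The interval $J$ is longer than two blocks, so it contains a whole block. Its complement is a prefix and a suffix of total length at least two blocks, so it contains the first or the last block. Any five blocks are jointly uniform. Hence both marginals are uniform.

Under either distribution, the character indexed by $(\chi_1,\dots,\chi_6)$ has expectation zero unless all six matrices are equal. If they all equal $\chi$, its expectation is $\pm\mathrm{bias}(\chi)$.

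Let $\chi'$ and $\chi''$ denote the restrictions of $(\chi,\dots,\chi)$ to $J$ and to its complement. The maps $\chi\mapsto\chi'$ and $\chi\mapsto\chi''$ are injective, because each side contains a whole block. For $f$ and $f'$ with values in $[0,1]$, Fourier expansion gives
$$\big|\mathbb E_\pm[ff']-\mathbb E_\pi[f]\,\mathbb E_\pi[f']\big|\le n^{-K}\sum_{\chi\ne0}|\hat f(\chi')|\,|\hat f'(\chi'')|\le n^{-K}.$$
The last step uses the Cauchy–Schwarz inequality and Parseval's identity. □

### 4.4. Eliminating All Small Grammars

**PROPOSITION 4.7.** *Let the setup be good and let $n$ be sufficiently large. Let $G$ be a grammar in Chomsky normal form with $t\le3n^k$ nonterminals, and suppose that $\mu_+(L(G))\ge1/2$. Then*
$$\mu_-(L(G))\ge n^{-5}\,t^{-1/4}.$$
*If $G$ is unambiguous, then $\mu_-(L(G))\ge n^{-5}$.*

PROOF. Let $S$ be the start symbol. For a balanced interval $J$ and a nonterminal $Q$, let $R_{J,Q}$ be the set of words $x$ of length $\ell$ such that
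$$S\overset{*}{\Rightarrow}x_{<J}\,Q\,x_{>J}\qquad\text{and}\qquad Q\overset{*}{\Rightarrow}x_J .$$
Here $x_{<J}$, $x_J$, and $x_{>J}$ are the parts of $x$ before, inside, and after $J$. The set $R_{J,Q}$ is a rectangle contained in $L(G)$.

In a parse tree of a word of length $\ell$, descend repeatedly to the child with the longer yield. The first node whose yield has length at most $2\ell/3$ spans a balanced interval. So the sets $R_{J,Q}$ cover the words of length $\ell$ in $L(G)$. There are at most $\ell^2$ intervals. For one of them, the set $H=\bigcup_QR_{J,Q}$ therefore has $\mu_+(H)\ge\gamma$, where $\gamma=1/(2\ell^2)$.

Proposition 4.6 and Theorem 3.1 now give
$$\mu_-(H)\ge\Omega\big(n^{-4}(\log n)^{-8}\big)\,t^{-1/4}-O(n^{3k-K})\ge n^{-5}t^{-1/4},$$
where the last step uses $K\ge4k+6$.

A normal form parse tree has at most one node spanning $J$. If $G$ is unambiguous, the rectangles $R_{J,Q}$ for this $J$ are therefore disjoint. The two measures of each rectangle differ by at most $2n^{-K}$. Thus $\mu_-(H)\ge\gamma-2tn^{-K}\ge n^{-5}$. □

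PROOF OF LEMMA 4.3. By Proposition 4.5 we may fix a good setup. Consider a grammar $G$ of size $s\ge1$ such that either $s\le n^{4k/5}$, or $G$ is unambiguous and $s\le n^k$. Its normal form has at most $3s$ nonterminals.

If $\mu_+(L(G))<1/2$, then $G$ generates all of POS with probability at most $2^{-M}$. Otherwise Proposition 4.7 gives
$$\mu_-(L(G))\ge\frac{s}{2n^{k+5}}.$$
In the first case this uses $s^{-1/4}=s/s^{5/4}\ge s/n^k$, and in the second it uses $1\ge s/n^k$. Then $G$ avoids all of NEG with probability at most $e^{-ns/2}$. Since also $2^{-M}\le e^{-ns/2}$, each such $G$ is consistent with probability at most $e^{-ns/2}$.

Up to renaming of nonterminals, a grammar of size $s$ is described by its start symbol and a list of $s$ symbols in which the left sides are marked. There are at most $(2s+4)^{s+1}$ such descriptions. The probability that any of the grammars under consideration is consistent is thus at most
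$$\sum_{s=1}^{n^k}(2s+4)^{s+1}e^{-ns/2}=o(1).\qquad\square$$

The smallest consistent NFA, regular grammar, linear grammar, and context-free grammar all have size $O(opt(I))$. Theorem 4.1(a) therefore also shows that, unless NP = RP, none of these four minimization problems can be approximated within a factor $|I|^{4/5-\epsilon}$, for any $\epsilon>0$.

## 5. Forcing Large Regular Expressions

For regular expressions no reduction is needed.

**THEOREM 5.1.** *For every positive integer $k$ and every sufficiently large power of two $w$, there is a sample $I$ of words of length $O(\log w)$ such that*
$$opt(I)\le w^2,\qquad |I|\le w^{k+3},$$
*and every regular expression consistent with $I$ has size greater than $w^k$. Consequently, for all $\alpha\ge0$ and $0\le\beta<1$, consistent regular expressions of size $O(opt(I)^\alpha|I|^\beta)$ do not always exist.*

Write $w=2^r$, and set $j=2k+4$ and $\ell=4^{j+1}r$. Regard a word of length $\ell$ as $4^{j+1}$ blocks of $r$ bits. The word is *positive* if its blocks sum to zero in $\mathbb F_2^r$, and *negative* otherwise. A DFA with $rw$ states makes this distinction. In this section, $\pi$ is the uniform measure on $\{0,1\}^\ell$, so the positive words have measure $1/w$.

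**LEMMA 5.2.** *For sufficiently large $w$, a regular expression of size at most $w^k$ that matches at least half of the positive words also matches at least a $1/w$ fraction of the negative words.*

PROOF OF THEOREM 5.1. Draw $w^{k+2}$ positive and $w^{k+2}$ negative words uniformly and independently. By Lemma 5.2, a fixed expression of size at most $w^k$ is consistent with probability at most $\exp(-w^{k+1})$. Writing expressions in prefix notation shows that there are at most $8^{w^k}$ of them. So some choice of the sample excludes them all. Its total length is at most $2\ell w^{k+2}\le w^{k+3}$. For the last assertion, choose $k$ with $2\alpha+\beta(k+3)<k$. □

It remains to prove Lemma 5.2. Fix an expression of size $s\le w^k$, and let $L$ be the set of words of length $\ell$ that it matches.

A *ring* is a set of positions $J\setminus J'$, where $J'\subseteq J$ are intervals, that contains a whole block. A word $x$ is *loose* on a ring if replacing its letters there by uniformly random letters gives a member of $L$ with probability greater than $w^{-1/2}$.

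**PROPOSITION 5.3.** *The words of $L$ that are loose on no ring have measure at most $s(\ell+1)^{3j}w^{-j/2}$.*

PROOF. View the expression as a grammar whose nonterminals are the nodes of its syntax tree, with the root $v_0$ as start symbol. Let $v'$ and $v''$ denote children of $v$. A union node has productions $v\to v'\mid v''$. A concatenation node has $v\to v'v''$. A star node has $v\to\lambda\mid v'v$. A leaf produces its letter or $\lambda$, and a leaf labeled $\emptyset$ has no production.

Call the tree edge from $v$ to a child $v'$ *free* if $v\overset{*}{\Rightarrow}v'$. Let $h(v)$ be the number of edges between $v_0$ and $v$ that are not free. If $v$ is an ancestor of $v'$ and $h(v)=h(v')$, then $v\overset{*}{\Rightarrow}v'$. Here and below, a node counts as its own ancestor.

*The type of a word.* For each $x\in L$, fix a parse tree and descend repeatedly to a child with longest yield. Each step retains at least half of the yield. For $1\le i\le j$, consider the first node whose yield has length at most $\ell/4^i$. Let $v_i$ be its label and $J_i$ the interval that it spans. Let $J_0$ be the set of all positions. Then
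$$\frac{\ell}{2\cdot4^i}<|J_i|\le\frac{\ell}{4^i}.$$
The set $P_i=J_{i-1}\setminus J_i$ has more than $\ell/4^i\ge4r$ positions and consists of at most two intervals. It therefore contains a whole block, and is a ring.

Every $v_i$ is an ancestor of $v_j$ in the syntax tree. An edge that is not free leaves a concatenation node whose other child cannot produce $\lambda$. The descent loses at least one letter at each such edge, so $h(v_i)\le\ell$.

Define the *type* of $x$ to be $(v_j;\,J_1,\dots,J_j;\,h_1,\dots,h_j)$, where $h_i=h(v_i)$. A type names only one node of the expression, so there are at most $s(\ell+1)^{3j}$ types.

*Replacing one ring.* Fix a type. For any word $x$ of length $\ell$, let $\psi_i(x)$ be the least depth of an ancestor $v$ of $v_j$ such that
$$h(v)=h_i\qquad\text{and}\qquad v_0\overset{*}{\Rightarrow}x_{<J_i}\,v\,x_{>J_i}.$$
Put $\psi_i(x)=\infty$ if there is no such node. This value depends only on the letters in $P_1,\dots,P_i$.

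Suppose that $x\in L$ has the fixed type, that $x'$ agrees with $x$ outside $P_i$, and that $\psi_i(x')\le\psi_i(x)$. We claim that $x'\in L$. The node $v_i$ from the parse tree of $x$ has depth at least $\psi_i(x)$. So the node $v$ attaining $\psi_i(x')$ is an ancestor of $v_i$, and $h(v)=h(v_i)$. Hence $v\overset{*}{\Rightarrow}v_i\overset{*}{\Rightarrow}x_{J_i}=x'_{J_i}$, which proves the claim.

Let $u_i(x)$ be the probability that $\psi_i(x')\le\psi_i(x)$ when $x'$ is obtained from $x$ by randomizing $P_i$. By the claim, a word of the fixed type that is loose on no ring has $u_i(x)\le w^{-1/2}$ for every $i$.

Now let $x$ be uniform, and fix its letters in $P_1,\dots,P_{i-1}$. Then $u_i(x)$ is the distribution function of $\psi_i$, evaluated at $\psi_i(x)$. It is therefore at most $w^{-1/2}$ with conditional probability at most $w^{-1/2}$. Since $u_i$ depends only on $P_1,\dots,P_i$, exposing the rings in order shows that all $j$ inequalities hold with probability at most $w^{-j/2}$. Summing over types completes the proof. □

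PROOF OF LEMMA 5.2. We have $s\,w^{-j/2}\le w^{-2}$ and $\ell=O(\log w)$. For large $w$, the bound of Proposition 5.3 is thus at most $1/(4w)$. The positive words in $L$ have measure at least $1/(2w)$, so at least a quarter of all positive words are loose on some ring. There are at most $(\ell+1)^4$ rings. Hence there is one ring $P$ on which at least a $1/(4(\ell+1)^4)$ fraction of the positive words are loose.

Looseness on $P$ depends only on the letters outside $P$. For a random positive word these letters are uniform, because $P$ contains a whole block. Therefore
$$\pi(L)\ge\frac{w^{-1/2}}{4(\ell+1)^4}\ge\frac2w .$$
Positive words account for at most $1/w$ of this measure, and the lemma follows. □

## 6. Approximability and Learnability

A *learner* for DFAs is given a bound $q$ on the number of states of the target, the word length $\ell$, an accuracy $\epsilon$, and random examples labeled by the target. For every distribution on $\{0,1\}^\ell$, it must output with probability at least $2/3$ a hypothesis of error at most $\epsilon$. It is *efficient* if its running time is polynomial in $q$, $\ell$, and $1/\epsilon$.

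Proposition 4.7 counts only nonterminals. Part (i) below therefore bounds the number of NFA states, however many transitions are used.

**COROLLARY 6.1.**

(i) *Unless NP = RP, there is no constant $0\le c<4$ for which an efficient learner outputs NFAs with at most $\mathrm{poly}(q,\ell)\,\epsilon^{-c}$ states, or grammars of at most that size.*

(ii) *Unless NP = RP, no efficient learner outputs only unambiguous grammars.*

(iii) *No learner, efficient or not, outputs regular expressions of size polynomial in $q$, $\ell$, and $1/\epsilon$.*

PROOF. For (i), use the construction of Section 4.1. Generate each example by choosing a sign uniformly and then drawing a word from $\mu_+$ or $\mu_-$ accordingly. Run the learner with $q=n^3$ and $\epsilon=n^{-h}$, and reject if it exceeds its time or size bound.

In normal form, the hypothesis has $t\le n^{a+ch}$ nonterminals, where $a$ does not depend on $h$. Since $c<4$, we can choose an integer $h>5+(a+ch)/4$. Next choose $k\ge\max(h,a+ch)$. Finally choose $K\ge4k+6$ so large that the learner draws $o(n^K)$ examples.

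For a yes instance, Proposition 4.4 shows that with probability $1-o(1)$ all the labels drawn agree with one DFA of at most $n^3$ states. With probability at least $2/3-o(1)$, the hypothesis then has error at most $\epsilon+n^{-K}\le2\epsilon$ on our examples. For a no instance with a good setup, Proposition 4.7 shows that its error is at least $\frac12n^{-5}t^{-1/4}\ge10\epsilon$. Polynomially many fresh examples distinguish the two cases, so NP = RP.

For (ii), take $h=6$, and choose $k\ge6$ so that $n^k$ bounds the running time. Then argue in the same way, using the second bound of Proposition 4.7.

For (iii), give equal weight to the uniform distributions on the positive and on the negative words of Section 5. Take $q=w^2$ and $\epsilon=1/(4w)$. By Lemma 5.2, every expression of size at most $w^k$ has error at least $1/(2w)$. The constant $k$ is arbitrary, and $\ell\le w$ for large $w$. □

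## 7. Conclusion

Under the assumption NP ≠ RP, the excluded range in (1) has been extended to $\beta<4/5$ for NFAs and context-free grammars, and to $\beta<1$ for their unambiguous versions. NFA size includes transitions in both statements. For regular expressions, every $\beta<1$ is excluded unconditionally.

The remaining range would follow from a purely combinatorial statement. Suppose that the exponent $1/4$ in Theorem 3.1 could be replaced by $\theta$, with any fixed polynomial loss in $\gamma$ and $D$, and any fixed power of $s$ in the error term. The proof in Section 4, with a larger $K$, would then exclude every $\beta<1/(1+\theta)$. Can $\theta$ be taken arbitrarily small? If so, DFAs cannot be learned efficiently by NFAs unless NP = RP, which would settle a question left open in [6].

This is a question about Arthur–Merlin communication with small error. With constant error, explicit lower bounds in that model have long been a known obstacle [14]. A recent preprint [21] announces a lower bound for the inner product function against randomized PP protocols. We have not used it, and we do not know how to transfer such a bound to distributions that are only known to be mixing.

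Finally, Lemma 4.3 relies on a random choice of examples. Whether any exponent above $1/2$ can be obtained for NFAs from P ≠ NP alone remains open.

## References

1. ANGLUIN, D. On the complexity of minimum inference of regular sets. *Inf. Control 39* (1978), 337–350.
2. AUSTRIN, P., AND KHOT, S. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Trans. Inf. Theory 60* (2014).
3. BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D., AND WARMUTH, M. K. Occam's razor. *Inf. Proc. Lett. 24* (1987), 377–380.
4. BOVA, S., CAPELLI, F., MENGEL, S., AND SLIVOVSKY, F. Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*, 2016.
5. BRAKERSKI, Z., LYUBASHEVSKY, V., VAIKUNTANATHAN, V., AND WICHS, D. Worst-case hardness for LPN and cryptographic hashing via code smoothing. In *Proceedings of EUROCRYPT*, 2019.
6. CHALERMSOOK, P., LAEKHANUKIT, B., AND NANONGKAI, D. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In *Proceedings of FOCS*, 2014, pp. 444–453. arXiv:1408.0828.
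7. CHENG, Q., AND WAN, D. A deterministic reduction for the gap minimum distance problem. *IEEE Trans. Inf. Theory 58* (2012).
8. CLEVE, R., GAVINSKY, D., AND JAIN, R. Entanglement-resistant two-prover interactive proof systems and non-adaptive private information retrieval systems. arXiv:0707.1729.
9. CSERESNYES, E., AND SEIWERT, H. Regular expression length via arithmetic formula complexity. arXiv:2012.15617.
10. DANIELY, A., AND VARDI, G. From local pseudorandom generators to hardness of learning. arXiv:2101.08303.
11. DUMER, I., MICCIANCIO, D., AND SUDAN, M. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory 49* (2003), 22–37.
12. DUMITRU, R. C., YOSHINAKA, R., AND SHINOHARA, A. Learning deterministic finite-state machines from the prefixes of a single string is NP-complete. arXiv:2601.12621.
13. GOLD, E. M. Complexity of automaton identification from given data. *Inf. Control 37* (1978), 302–320.
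14. GÖÖS, M., PITASSI, T., AND WATSON, T. The landscape of communication complexity classes. ECCC Report TR15-049, 2015.
15. GRUBER, H., AND JOHANNSEN, J. Optimal lower bounds on regular expression size using communication complexity. In *Proceedings of FoSSaCS*, 2008.
16. HRUBEŠ, P., AND YEHUDAYOFF, A. Homogeneous formulas and symmetric polynomials. *Comput. Complexity 20* (2011).
17. KEARNS, M., AND VALIANT, L. G. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM 41* (1994), 67–95.
18. KO, K. Some observations on the probabilistic algorithms and NP-hard problems. *Inf. Proc. Lett. 14* (1982), 39–43.
19. NAOR, J., AND NAOR, M. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput. 22* (1993), 838–856.
20. PITT, L., AND WARMUTH, M. K. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM 40* (1993), 95–142.
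21. Inner product is hard for randomized PP protocols. Preprint, arXiv:2612.35214, 2026.
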